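# Strong Convergence of the CQ Algorithm for Box-Constrained Linear Equations with Finitely Smoothing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D\subset\mathbb R^d$ be bounded and open, and let $A$ be an operator on $L^2(D)$ whose adjoint has, locally, a Sobolev space as its range. The Radon transform and the solution operators of the Poisson and heat equations are examples. We prove that the CQ (projected Landweber) algorithm for $Ax=b$ under two-sided square-integrable pointwise bounds converges in norm to the constrained least-squares solution, for every $b$. No viscosity term is needed, and nothing is assumed about the solution. We prove the corresponding result for consistent problems with countably many pointwise constraints, one of them such a box, when finitely many data constraints determine $b$ with a linear error bound. Under nonnegativity alone, norm convergence holds if a least-squares solution exists and $\|Ax\|$ is equivalent to the $H^{-s}$ norm with $0<s\le1$. The matching of orders is essential: for any $0<s<s'$, norm convergence on a box can fail when $\|Ax\|$ only lies between multiples of the $H^{-s'}$ and $H^{-s}$ norms.

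## 1. Introduction

Consider a bounded linear operator $A:H\to K$ between real Hilbert spaces. Three problems are involved in what follows.

(a) The *split feasibility problem* of Censor and Elfving [1] asks, for closed convex sets $C\subset H$ and $Q\subset K$, for a point such that
$$x\in C,\qquad Ax\in Q.\tag{1}$$

(b) The *general split feasibility problem* of Eslamian and Latif [2] has countably many such constraints:
$$x\in\bigcap_{i=1}^\infty C_i,\qquad Ax\in\bigcap_{i=1}^\infty Q_i.\tag{2}$$

(c) The *linear equation with pointwise bounds* is the case of (1) that arises in image reconstruction. Here $H=L^2(D)$, and one seeks $x$ with
$$l\le x\le u\ \text{ a.e.},\qquad Ax=b.\tag{3}$$

The basic method for (1) is Byrne's CQ algorithm [3]. For (3) it is the projected Landweber iteration
$$x_{n+1}=P_C\big(x_n-\lambda_nA^*(Ax_n-b)\big).\tag{4}$$
On consistent problems the CQ algorithm converges weakly [4, 5]. For general convex sets it need not converge in norm, by Hundal's example [6]; see [7] for recent examples. Strong convergence is therefore usually obtained by changing the algorithm. Using Moudafi's viscosity method [8], Eslamian and Latif proved strong convergence to a solution of (2) for
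$$x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{C_i}\big(I-\lambda_{n,i}A^*(I-P_{Q_i})A\big)x_n,\tag{5}$$
where $f$ is a contraction, $\beta_n\to0$ and $\sum\beta_n=\infty$.

This leaves the question whether the change is needed in the applications that motivate the theory. Does (4) itself converge in norm when, for instance, $A$ is the Radon transform and $C$ prescribes a range of grey levels? The question of norm convergence of (4) goes back to Eicke [4]; see also [9, 10].

Known positive results concern sets symmetric about a solution [11], the positive cone with certain operators of finite rank [12, 13], operators with closed range under regularity assumptions [14], and the $\ell^1$ ball [15]. Norm convergence also holds for bang-bang solutions, which touch a bound almost everywhere [16, 17]. We know of no earlier result covering arbitrary solutions of (3) for the operators of tomography.

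In this paper we treat operators that are *smoothing of order $s$* (Definition 1), for any finite order.

* Theorem 6 proves norm convergence of (5) with $\beta_n=0$. The problem is assumed consistent, the $C_i$ are pointwise constraints of which one is a box, and finitely many $Q_i$ determine the datum with a linear error bound.
* Theorem 7 proves that (4) converges in $L^2$ on every box and for every $b$. For arbitrary pointwise bounds it converges in $L^p$, $1\le p<2$, whenever a least-squares solution exists.
* Theorem 8 improves this to $L^2$ for the nonnegativity constraint when $\|Ax\|$ is equivalent to the $H^{-s}$ norm and $s\le1$. This includes the X-ray transform and the Radon transform in dimensions two and three. For exact data, zero initial point and a solution of positive Sobolev regularity, it also gives an algebraic rate.
* Corollary 9 shows that, in the cases of $L^2$ convergence, early stopping makes (4) a regularization method.
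* Theorem 10 shows that an arbitrarily small gap between the upper and lower orders of smoothing permits failure of norm convergence.

The main argument separates two scales. After $n$ steps the residual is $o(n^{-1/2})$, so the error has almost no content at frequencies below $n^{1/(2s)}$. On the set where the solution stays away from the bounds, the iteration has not had time to create higher frequencies. The difficulty is that this set is merely measurable, and the accumulated gradient steps may be very large outside it. Lemma 4 deals with this.

## 2. Preliminaries

From now on $D\subset\mathbb R^d$ is bounded and open, $H=L^2(D)$, and elements of $H$ are extended by zero. We write $\|\cdot\|$ for the norms of $H$, $K$ and $L^2(\mathbb R^d)$. The letter $c$ denotes positive constants that may change from line to line.

For measurable $l,u:D\to[-\infty,\infty]$, let
$$[l,u]=\{x\in H:\ l\le x\le u\text{ a.e.}\}.$$
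Such sets are always assumed nonempty. We call $[l,u]$ a *box* if $l,u\in H$. The projection onto $[l,u]$ is pointwise truncation. Hence, if $x^\dagger\in[l,u]$, $p=P_{[l,u]}z$ and $\mu=z-p$, then
$$\mu\,(p-x^\dagger)\ge|\mu|\min\{x^\dagger-l,\ u-x^\dagger\}\ge0\quad\text{a.e.},\tag{6}$$
with the convention $0\cdot\infty=0$.

For $s=(s_1,\dots,s_d)\in(0,\infty)^d$, put
$$\omega_s(\xi)=1+\sum_{j=1}^d|\xi_j|^{s_j},\qquad \|v\|_s=\|\omega_s\hat v\|,\qquad\|v\|_{-s}=\|\hat v/\omega_s\|,$$
where the Fourier transform is unitary. The corresponding spaces on $\mathbb R^d$ are denoted by $H^s$ and $H^{-s}$. A number $s$ stands for $(s,\dots,s)$ and gives the usual Sobolev spaces. Multiplication by a test function preserves $H^s$.

**Definition 1.** The operator $A:H\to K$ is *smoothing of order $s$* if, for every $\chi\in C_c^\infty(D)$,
$$\chi\cdot\operatorname{ran}A^*\subset H^s,\qquad \chi\cdot H^s\subset\operatorname{ran}A^*.$$

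**Lemma 2.** *If $A$ is smoothing of order $s$, then $A$ is injective, and for each $\chi\in C_c^\infty(D)$ there is $c$ such that*
$$\|\chi A^*y\|_s\le c\|y\|,\qquad\|\chi x\|_{-s}\le c\|Ax\|\qquad(y\in K,\ x\in H).\tag{7}$$
*If an operator $A$ satisfies*
$$c^{-1}\|x\|_{-s}\le\|Ax\|\le c\|x\|_{-s}\qquad(x\in H),\tag{8}$$
*then it is smoothing of order $s$, and each $A^*y$ is the restriction to $D$ of some $v\in H^s$ with $\|v\|_s\le c\|y\|$.*

*Proof.* The first estimate in (7) follows from the closed graph theorem. For $v\in H^s$, let $Gv$ be the unique $y\in(\ker A^*)^\perp$ with $A^*y=\chi v$. The map $G$ has closed graph, so
$$|\langle\chi x,v\rangle|=|\langle Ax,Gv\rangle|\le c\|Ax\|\|v\|_s.$$
This gives the second estimate, and with it injectivity.

Now assume (8). The functional $x\mapsto\langle Ax,y\rangle$ is bounded by $c\|y\|\|x\|_{-s}$, so the Hahn–Banach theorem gives the required $v$. Conversely, for $v\in H^s$ the functional $Ax\mapsto\langle x,v\rangle$ is bounded on $\operatorname{ran}A$, so $v|_D\in\operatorname{ran}A^*$. ∎

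The following operators are smoothing of finite order.

* The Radon transform on $\mathbb R^d$, $d\ge2$, satisfies (8) with $s=(d-1)/2$. The X-ray transform satisfies (8) with $s=1/2$. See [18, Theorem II.5.1].
* The inverse of the Dirichlet Laplacian on $D$ is smoothing of order $2$. It is self-adjoint, and its range $\{v\in H_0^1(D):\Delta v\in L^2(D)\}$ has the required properties by interior regularity.
* Let $D=D'\times(0,T)$, and let $Ax\in L^2(D)$ solve $\partial_tv-\Delta v=x$ with zero initial and lateral data. Then $A$ is smoothing of order $(2,\dots,2,1)$. The first inclusion in Definition 1 is interior regularity for the backward heat equation. The second follows from $v=A^*(-\partial_tv-\Delta v)$ for $v\in H^s$ compactly supported in $D$.

The next lemma expresses a first difference through a difference of higher order, in the spirit of Marchaud's inequality [19]. For a polynomial $p$, let $|p|$ be the sum of the absolute values of its coefficients.

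**Lemma 3.** *For every integer $k\ge1$ and every $\varepsilon>0$, there are polynomials $p,q$ such that*
$$\tau-1=p(\tau)+q(\tau)(\tau-1)^k,\qquad |p|\le\varepsilon.$$

*Proof.* Let $m(\tau)=(1+\tau+\dots+\tau^{N-1})/N$, and put
$$p=(\tau-1)\big(1-(1-m)^k\big)=\frac{\tau^N-1}{N}\sum_{j=0}^{k-1}(1-m)^j.$$
Then $|p|\le2^{k+1}/N$. Since $m(1)=1$, the polynomial $\tau-1-p=(\tau-1)(1-m)^k$ is divisible by $(\tau-1)^k$. Take $N$ large. ∎

**Lemma 4 (separation of scales).** *Let $E\subset\mathbb R^d$ have finite measure, and let $f\in L^1(E)$. Let $\{e_n\}$ be bounded in $L^2(\mathbb R^d)$, and let $w_n\in H^s$ satisfy*
$$\|e_n\|_{-s}\,(1+\|w_n\|_s)\to0.\tag{9}$$
*Then*
$$\limsup_n\|e_n\|_{L^1(E)}\le2\limsup_n\|e_n-f-w_n\|_{L^1(E)}.$$

*Proof.* Extend $f$ by zero, and put $r_n=(e_n-f-w_n)1_E$. We may assume that $\{r_n\}$ is bounded in $L^1$. Then $M=\sup_n\|w_n\|_{L^1(E)}$ is finite.

Let $t_n$ denote the left side of (9), and set $h_n=(\sqrt{t_n}+1/n)/(1+\|w_n\|_s)$. Then
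$$h_n\to0,\qquad h_n\|w_n\|_s\to0,\qquad\|e_n\|_{-s}/h_n\to0.\tag{10}$$
We consider only indices with $h_n\le1$, and write $Z_n=\prod_j[-h_n^{1/s_j},h_n^{1/s_j}]$.

First, we average $e_n$ over $Z_n$. Take a smooth probability density supported in $[-1,1]^d$, and dilate it coordinatewise to a probability density $\rho_n$ supported in $Z_n$. The rapid decay of its Fourier transform gives
$$|\hat\rho_n(\xi)|\le\frac{c}{1+h_n\sum_j|\xi_j|^{s_j}}\le\frac{c}{h_n\omega_s(\xi)}.$$
By (10), the functions $\int e_n(\cdot+z)\rho_n(z)\,dz$ tend to zero in $L^2$. Writing $\Delta_zv=v(\cdot+z)-v$, we obtain
$$\|e_n\|_{L^1(E)}\le\sup_{z\in Z_n}\|\Delta_ze_n\|_{L^1(E)}+o(1).\tag{11}$$

Next, fix an integer $k\ge\max_js_j$. For $z\in Z_n$ we have
$$|e^{i\xi\cdot z}-1|^k\le c\,h_n\omega_s(\xi).$$
This is clear if $h_n\omega_s(\xi)\ge1$. Otherwise it follows from $|\xi\cdot z|\le d\,(h_n\omega_s(\xi))^{1/k}$. Hence
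$$\sup_{z\in Z_n}\|\Delta_z^kw_n\|\le c\,h_n\|w_n\|_s\to0.\tag{12}$$

Finally, fix $\varepsilon>0$, take $p,q$ from Lemma 3, and choose an integer $N\ge\max\{1,\deg p\}$. Let
$$E_z=\{t:\ t+jz\in E\text{ for }j=0,\dots,N\}.$$
Translation is continuous in $L^1$, so $|E\setminus E_z|\to0$ and $\|\Delta_zf\|_{L^1}\to0$ as $z\to0$. On $E\setminus E_z$ we use
$$\|\Delta_ze_n\|_{L^1(E\setminus E_z)}\le2\|e_n\|\,|E\setminus E_z|^{1/2}.$$
On $E_z$ we have $\Delta_ze_n=\Delta_zf+\Delta_zr_n+\Delta_zw_n$. Apply Lemma 3 with $\tau$ equal to translation by $z$. At points of $E_z$, the term $p(\tau)w_n$ involves only values of $w_n$ on $E$. Therefore
$$\|\Delta_ze_n\|_{L^1(E_z)}\le\|\Delta_zf\|_{L^1}+2\|r_n\|_{L^1}+\varepsilon M+|q|\,|E|^{1/2}\|\Delta_z^kw_n\|.$$
Combining these estimates with (11) and (12) gives
$$\limsup_n\|e_n\|_{L^1(E)}\le2\limsup_n\|r_n\|_{L^1}+\varepsilon M.$$
Let $\varepsilon\to0$. ∎

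We now apply this to iterations. Balancing one small residual against the sum of the earlier steps is an idea of Jones [20]. The treatment of the contact sets is an elementary case of Visintin's theorem [16].

**Lemma 5.** *Let $A$ be smoothing of order $s$, let $x^\dagger\in[l,u]$, and put $D_\delta=\{l+\delta\le x^\dagger\le u-\delta\}$. Let $\{e_n\}$ be a bounded sequence in $H$ with*
$$e_{n+1}=e_n-A^*y_n-\nu_n,$$
*where $y_n\in K$ and $\nu_n\in H$. Assume that*

(i) $\sum_n\|y_n\|^2<\infty$;

(ii) $\sum_n\|\nu_n\|_{L^1(D_\delta)}<\infty$ *for every* $\delta>0$;

(iii) $e_n^-\to0$ *in* $L^1(\{x^\dagger=l\})$ *and* $e_n^+\to0$ *in* $L^1(\{x^\dagger=u\})$.

*Then $e_n\to0$ in $L^1(D)$ along every subsequence on which $n\|Ae_n\|^2\to0$.*

*Proof.* All limits in $n$ are taken along such a subsequence. Since $A$ is injective, $e_n\rightharpoonup0$. The identities $|e_n|=e_n+2e_n^-=-e_n+2e_n^+$ and (iii) give $L^1$ convergence on the two contact sets.

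Let $E$ be the intersection of some $D_\delta$ with a compact subset of $D$. Choose $\chi\in C_c^\infty(D)$ equal to one on $E$. Fix $m$, and for $n>m$ put
$$w_n=-\chi A^*(y_m+\dots+y_{n-1}).$$
By (7) and (i), $\|w_n\|_s\le c\sqrt n$ and $\|\chi e_n\|_{-s}=o(n^{-1/2})$. On $E$ we have
$$\chi e_n-e_m-w_n=-\sum_{j=m}^{n-1}\nu_j.$$
Lemma 4, applied to $\chi e_n$ with $f=e_m$, yields
$$\limsup_n\|e_n\|_{L^1(E)}\le2\sum_{j\ge m}\|\nu_j\|_{L^1(E)}.$$
Letting $m\to\infty$, we get $e_n\to0$ in $L^1(E)$.

The set $\{l<x^\dagger<u\}\setminus E$ can be given arbitrarily small measure. Since $\{e_n\}$ is bounded in $L^2$, the conclusion follows. ∎

## 3. Main Results

We begin with infinite families. Condition (ii) of Lemma 5 will come from (6), which is a pointwise version of the interior-point argument of Moreau [21].

**Theorem 6.** *Let $A$ be smoothing of order $s$. Let $C_i=[l_i,u_i]$ for $i\ge1$, with $C_1$ a box, and let $Q_i\subset K$ be closed and convex. Assume that (2) has a solution $x^\dagger$, and that there are $b\in K$, $i_0\in\mathbb N$ and $\kappa>0$ with*
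$$\|y-b\|\le\kappa\max_{i\le i_0}\operatorname{dist}(y,Q_i)\qquad(y\in K).\tag{13}$$
*Let $x_0\in H$ and*
$$x_{n+1}=\alpha_nx_n+\sum_{i=1}^\infty\gamma_{n,i}P_{C_i}\big(I-\lambda_{n,i}A^*(I-P_{Q_i})A\big)x_n,\tag{14}$$
*where $\alpha_n,\gamma_{n,i}\ge0$, $\alpha_n+\sum_i\gamma_{n,i}=1$ and $0<\lambda_{n,i}<2/\|A\|^2$. Suppose that, for each $i$,*

(i) $\liminf_n\gamma_{n,i}>0$;

(ii) $0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<2/\|A\|^2$.

*Then $x^\dagger$ is the only solution of (2), and $x_n\to x^\dagger$ in $L^2(D)$.*

Condition (13) holds if $Q_1=\{b\}$. It also holds when the data are divided into finitely many blocks, that is, when $Q_i=\{y:\Pi_iy=\Pi_ib\}$ for orthogonal projections with $\Pi_1+\dots+\Pi_{i_0}=I$.

*Proof.* By (13), every solution satisfies $Ax=b$, so uniqueness follows from injectivity. Put $e_n=x_n-x^\dagger$ and
$$r_{n,i}=(I-P_{Q_i})Ax_n,\qquad z_{n,i}=x_n-\lambda_{n,i}A^*r_{n,i},$$
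$$p_{n,i}=P_{C_i}z_{n,i},\qquad\mu_{n,i}=z_{n,i}-p_{n,i}.$$

First, we derive an energy estimate. Since $Ax^\dagger\in Q_i$, we have $\langle r_{n,i},Ae_n\rangle\ge\|r_{n,i}\|^2$. Expanding $\|z_{n,i}-x^\dagger\|^2$ in two ways gives
$$\|p_{n,i}-x^\dagger\|^2+R_{n,i}\le\|e_n\|^2,$$
where
$$R_{n,i}=\lambda_{n,i}\big(2-\lambda_{n,i}\|A\|^2\big)\|r_{n,i}\|^2+\|\mu_{n,i}\|^2+2\langle\mu_{n,i},p_{n,i}-x^\dagger\rangle.$$
All three terms are nonnegative, the last by (6). In particular, the series in (14) converges. By convexity,
$$\|e_{n+1}\|^2+\sum_i\gamma_{n,i}R_{n,i}\le\|e_n\|^2.\tag{15}$$
Thus $\|e_n\|$ is nonincreasing. For each $i$, conditions (i) and (ii) give $\sum_n\|r_{n,i}\|^2<\infty$ and $\mu_{n,i}\to0$. Together with (13), this implies
$$\sum_n\|Ae_n\|^2<\infty,\qquad\operatorname{dist}(x_n,C_i)\to0\quad\text{for every }i.\tag{16}$$

Next, we verify the hypotheses of Lemma 5 for
$$l=\sup_il_i,\qquad u=\inf_iu_i,\qquad y_n=\sum_i\gamma_{n,i}\lambda_{n,i}r_{n,i},\qquad\nu_n=\sum_i\gamma_{n,i}\mu_{n,i}.$$
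Since $\|r_{n,i}\|\le\|Ae_n\|$, the sequence $\{\|y_n\|\}$ is square summable. By (6),
$$2\delta\|\mu_{n,i}\|_{L^1(D_\delta)}\le R_{n,i},$$
so (15) gives $\sum_n\|\nu_n\|_{L^1(D_\delta)}<\infty$. On $\{x^\dagger=l\}$ we have, for every $m$,
$$e_n^-\le\Big(l-\max_{i\le m}l_i\Big)+\sum_{i\le m}(l_i-x_n)^+.$$
The sum tends to zero in $L^2$ as $n\to\infty$, by (16). The first term is bounded by $x^\dagger-l_1\in H$ and tends to zero almost everywhere as $m\to\infty$. Hence $e_n^-\to0$ in $L^1(\{x^\dagger=l\})$. The upper contact set is treated in the same way.

Finally, (16) provides a subsequence on which $n\|Ae_n\|^2\to0$. Along it, $e_n\to0$ in $L^1$ by Lemma 5. Moreover,
$$|e_n|\le(u_1-l_1)+|x_n-P_{C_1}x_n|,$$
and the last term tends to zero in $L^2$. Thus $\{e_n^2\}$ is uniformly integrable, and the subsequence tends to zero in $L^2$. Since $\|e_n\|$ is nonincreasing, so does the whole sequence. ∎

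For a single constraint set, consistency is not needed. In the rest of the paper the step sizes in (4) satisfy
$$0<\inf_n\lambda_n\le\sup_n\lambda_n<2/\|A\|^2.\tag{17}$$
Each step of (4) is then a nonexpansive map.

**Theorem 7.** *Let $A$ be smoothing of order $s$, let $C=[l,u]$ and $b\in K$, and let $\{x_n\}$ be generated by (4) and (17) from any $x_0\in H$.*

(a) *If $\|Ax-b\|$ attains its minimum over $C$ at $x^\dagger$, then $x_n\to x^\dagger$ in $L^p(D)$ for $1\le p<2$.*

(b) *If $C$ is a box, then the minimizer $x^\dagger$ exists and $x_n\to x^\dagger$ in $L^2(D)$.*

*Proof.* A box is weakly compact, so the minimizer exists in (b). In both cases put
$$\Phi(x)=\tfrac12\|Ax-b\|^2,\qquad g=A^*(Ax^\dagger-b),\qquad e_n=x_n-x^\dagger.$$
Optimality gives $\langle g,x-x^\dagger\rangle\ge0$ for $x\in C$, or equivalently $x^\dagger=P_C(x^\dagger-g)$. Hence $g=0$ almost everywhere on $\{l<x^\dagger<u\}$.

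Let $\mu_n=x_n-\lambda_nA^*(Ax_n-b)-x_{n+1}$ and $\nu_n=\mu_n+\lambda_ng$. Then
$$e_{n+1}+\nu_n=e_n-\lambda_nA^*Ae_n.$$
Taking squared norms, we obtain
$$\|e_{n+1}\|^2+2\langle\mu_n,e_{n+1}\rangle+2\lambda_n\langle g,e_{n+1}\rangle+\lambda_n\big(2-\lambda_n\|A\|^2\big)\|Ae_n\|^2\le\|e_n\|^2.\tag{18}$$
Every term is nonnegative. Consequently $\{e_n\}$ is bounded, and the sequence
$$\Phi(x_n)-\Phi(x^\dagger)=\tfrac12\|Ae_n\|^2+\langle g,e_n\rangle,\qquad n\ge1,$$
is summable. It is also nonincreasing, by the usual descent estimate
$$\Phi(x_{n+1})\le\Phi(x_n)-\Big(\frac1{\lambda_n}-\frac{\|A\|^2}2\Big)\|x_{n+1}-x_n\|^2.$$
It is therefore $o(1/n)$, and we have
$$\sum_n\|Ae_n\|^2<\infty,\qquad n\|Ae_n\|^2\to0.\tag{19}$$

On $D_\delta$ we have $\nu_n=\mu_n$, so (6) and (18) give condition (ii) of Lemma 5. Condition (i) holds with $y_n=\lambda_nAe_n$, and condition (iii) holds because $x_n\in C$ for $n\ge1$. Thus the whole sequence $\{e_n\}$ tends to zero in $L^1$.

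Interpolation with the $L^2$ bound proves (a). In (b) we have $|e_n|\le u-l\in L^2$ for $n\ge1$, so convergence in measure implies convergence in $L^2$. ∎

For the Poisson and heat equations, (4) is the gradient projection method for the optimal control problem with distributed tracking and no control cost. Theorem 7(b) gives norm convergence of the controls under box constraints, whether or not the optimal control is bang-bang.

For the standard transforms of tomography, the upper bound can be dropped.

**Theorem 8.** *Let $A$ satisfy (8) with a number $0<s\le1$, and let $C=\{x\in H:x\ge0\}$. Suppose that $\|Ax-b\|$ attains its minimum over $C$ at $x^\dagger$. Then every sequence generated by (4) and (17) converges to $x^\dagger$ in $L^2(D)$.*

*If, in addition, $x_0=0$, $b=Ax^\dagger$, and $x^\dagger$ is the restriction of a function in $H^r$ for some $r>0$, then $\|x_n-x^\dagger\|=O(n^{-\theta})$. Here $\theta>0$ depends only on $A$, $r$ and the bounds in (17).*

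*Proof.* We keep the notation of the preceding proof, and put $a_n=\|Ae_n\|$ and $T_n=\sum_{j<n}a_j$. By nonexpansiveness, it suffices to treat $x_0\in C_c^\infty(D)$.

The space $H^s$ has an equivalent norm $N$ with $N(v^+)\le N(v)$. For $s=1$ take the usual $H^1$ norm, and for $s<1$ take
$$N(v)^2=\|v\|^2+\iint\frac{|v(t)-v(t')|^2}{|t-t'|^{d+2s}}\,dt\,dt'.$$
By Lemma 2, $\lambda_nA^*Ae_n$ has an extension $v_n\in H^s$ with $N(v_n)\le ca_n$. Define
$$\psi_0=x_0,\qquad\psi_{n+1}=(\psi_n-v_n)^+.$$
Then $N(\psi_n)\le N(x_0)+cT_n$.

The equation $x^\dagger=(x^\dagger-g)^+$ shows that $g\ge0$, with $g=0$ where $x^\dagger>0$. Since $x_{n+1}=(x_n-v_n-\lambda_ng)^+$ on $D$, induction gives $x_n\le\psi_n$ on $D$, with equality where $x^\dagger>0$. Where $x^\dagger=0$, we have $e_n\ge0$ for $n\ge1$. Hence $\langle e_n,x_n\rangle\le\langle e_n,\psi_n\rangle$, and (8) yields
$$\|e_n\|^2\le c\,a_n\big(N(x_0)+T_n\big)+|\langle e_n,x^\dagger\rangle|.\tag{20}$$
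By (19), $a_n=o(n^{-1/2})$, $T_n=O(n^{1/2})$ and $e_n\rightharpoonup0$. This proves the first assertion.

For the rate we may assume $r\le s$. By interpolation,
$$|\langle e_n,x^\dagger\rangle|\le c\|e_n\|_{-r}\le c\|e_n\|^{1-r/s}a_n^{r/s}=O(n^{-r/(2s)}).$$
Now $g=0$ and $x_0\in C$, so $\{a_n\}$ is nonincreasing and $a_n\le T_n/n$. With $U_n=T_n^2/n$, inequality (20) becomes
$$\|e_n\|^2\le c_1U_n+O(n^{-r/(2s)}).$$
The inequality $(T_n+a_n)^2\le(1+\frac1{2n})T_n^2+(1+2n)a_n^2$ gives
$$U_{n+1}\le U_n-\frac{U_n}{2n+2}+2a_n^2.$$
By (18), there is $M$ with $2a_n^2\le M(\|e_n\|^2-\|e_{n+1}\|^2)$. Both $c_1$ and $M$ depend only on $A$ and the bounds in (17).

Put $W_n=U_n+M\|e_n\|^2$ and $\kappa=1/(2+2Mc_1)$. Then
$$W_{n+1}\le W_n-\frac{U_n}{2n+2}\le\Big(1-\frac\kappa{n+1}\Big)W_n+O(n^{-1-r/(2s)}).$$
Iterating this recursion gives $W_n=O(n^{-2\theta})$ whenever $0<2\theta<\min\{\kappa,r/(2s)\}$. ∎

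A standard stability argument now gives convergence for noisy data.

**Corollary 9.** *Assume the hypotheses of Theorem 7(b) or of the first part of Theorem 8, with $b=Ax^\dagger$. Let $\|b^\delta-b\|\le\delta$, and let $x_n^\delta$ be the iterates (4) with datum $b^\delta$ and the same initial point and step sizes. If $n(\delta)\to\infty$ and $\delta^2n(\delta)\to0$ as $\delta\to0$, then $x^\delta_{n(\delta)}\to x^\dagger$ in $L^2(D)$.*

*Proof.* With $r_n=Ax_n^\delta-b^\delta$, nonexpansiveness of $P_C$ gives
$$\|x_{n+1}^\delta-x^\dagger\|^2-\|x_n^\delta-x^\dagger\|^2\le-\lambda_n\big(2-\lambda_n\|A\|^2\big)\|r_n\|^2+2\lambda_n\delta\|r_n\|\le c\delta^2.$$
For fixed $m$ we have $x_m^\delta\to x_m$ as $\delta\to0$. Summing from $m$ to $n(\delta)-1$, we get
$$\limsup_{\delta\to0}\|x^\delta_{n(\delta)}-x^\dagger\|\le\|x_m-x^\dagger\|.$$
Let $m\to\infty$. ∎

The last theorem shows that the two orders in (8), and likewise in Definition 1, cannot be allowed to differ. As in Hundal's construction [6], the orbit follows a chain of quarter circles. Here the constraint set is a fixed box, and the orbit is steered by small functions supported where the solution touches the bounds.

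**Theorem 10.** *Let $0<s<s'$, $D=(0,4)$ and $C=\{x\in H:|x|\le1\}$. There are $x^\dagger\in C$ and an operator $A$ from $H$ to a Hilbert space, satisfying*
$$\|x\|_{-s'}\le\|Ax\|\le c\|x\|_{-s}\qquad(x\in H),\tag{21}$$
*with the following property. For $b=Ax^\dagger$ and any step sizes satisfying (17), there is $x_0\in C$ such that no subsequence of the iterates (4) converges in measure.*

*Proof.* **Step 1: an orthonormal system.** Choose $\varphi\in C_c^\infty(0,2)$ with $\sum_{m\in\mathbb Z}\varphi(t+m)^2=1$. The functions
$$\varphi_N(t)=\sqrt2\,\varphi(t)\cos(2\pi Nt),\qquad N=1,2,\dots,$$
are orthonormal and bounded by $\sqrt2$. For each real $a\ne0$ they satisfy $\|\varphi_N\|_a\le c_aN^a$.

Fix $r\in(s,s')$. Put $j_k=4k^3$, and call $\{j:j_{k-1}<j\le j_k\}$ the $k$th block. For $k\ge1$ and $j$ in the $k$th block, define
$$N_k=k+\lceil\exp(j_k^3/r)\rceil,\qquad f_k=\varphi_{N_k},\qquad h_j(t)=2^{j/2}f_k\big(2^j(t-4+2^{2-j})\big).$$
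The $h_j$ have disjoint supports in $(2,4)$, so the $f_k$ and $h_j$ together are orthonormal. Set
$$x^\dagger=-\sum_j\operatorname{sign}h_j.$$

For $j$ in the $k$th block, let $V_j$ be the span of $f_k$, $f_{k+1}$ and the $h_i$ with $i$ in block $k-1$ or $k$. Since $j_{k+1}/j_k\to1$, the frequencies $N_{k-1},N_k,N_{k+1}$ are all $\exp((1/r+o(1))j^3)$. The dilations and the dimension of $V_j$ contribute only factors $\exp(O(j))$. Thus, for each fixed real $a\ne0$,
$$\|x\|_a\le\exp\big((a/r+o(1))j^3\big)\|x\|\qquad(x\in V_j).\tag{22}$$

**Step 2: a polygonal path.** Put $v_0=f_1$. For $j$ in the $k$th block, let
$$\theta_j=\frac{\pi}{2(j_k-j_{k-1})},\qquad v_j=\cos\big((j-j_{k-1})\theta_j\big)f_k+\sin\big((j-j_{k-1})\theta_j\big)f_{k+1}.$$
Then $\theta_j\le\pi/8$ and $\sum_j\theta_j^2<\infty$.

We construct linear maps $\Lambda_j:\operatorname{span}\{f_k\}\to H$ and points $p_j$ that are positive multiples of $\Lambda_jv_j$. Start with the inclusion $\Lambda_0$ and $p_0=f_1/4$. Given $\Lambda_{j-1}$ and $p_{j-1}$, let $p_j$ be the orthogonal projection of $p_{j-1}$ onto the line spanned by $\Lambda_{j-1}v_j$. Define
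$$d_j=\frac{p_{j-1}-p_j}{\|p_{j-1}-p_j\|},\qquad L_j(z)=\langle d_j,\Lambda_{j-1}z\rangle,\qquad\Lambda_jz=\Lambda_{j-1}z-2^{-j}L_j(z)h_j.$$
Each added term is orthogonal to the previous ones, and $\prod_j(1+4^{-j})<2$. So at every stage
$$\|z\|\le\|\Lambda_jz\|\le\sqrt2\,\|z\|.$$
It follows that $\Lambda_{j-1}v_{j-1}$ and $\Lambda_{j-1}v_j$ are linearly independent, that their inner product is at least $1-\theta_j^2>0$, and that the sine of their angle is at most $\sqrt2\,\theta_j$. Also $L_j(v_j)=0$, so $\Lambda_jv_j=\Lambda_{j-1}v_j$. The induction is therefore well defined, and
$$\|p_j\|^2\ge(1-2\theta_j^2)\|p_{j-1}\|^2.$$
Hence $\inf_j\|p_j\|=2\eta$ for some $\eta>0$. Every point of the segment $S_j$ joining $p_{j-1}$ to $p_j$ has norm between $2\eta$ and $1/4$.

**Step 3: the path respects the bounds.** Let $j$ be in the $k$th block. Induction on $j$ shows that $L_j(f_m)=0$ for $m\ge k+2$. Indeed, $\Lambda_{j-1}f_m=f_m$, whereas $d_j$ is a combination of $f_k$, $f_{k+1}$ and $h_1,\dots,h_{j-1}$.

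Moreover, $L_j(v_{j-1})>0=L_j(v_j)$. By linearity, $L_j\le0$ on the arc from $v_j$ to $f_{k+1}$. Together, these facts give
$$L_j(v_i)\le0\qquad(i\ge j).$$

Every $q\in S_j$ equals $\Lambda_{j-1}z$ for a nonnegative combination $z$ of $v_{j-1}$ and $v_j$ with $\|z\|\le1/4$. Thus
$$q=z+\sum_{i<j}t_ih_i,\qquad0\le t_i=-2^{-i}L_i(z)\le2^{-i}.$$
Here $t_i=0$ unless $i$ lies in block $k-1$ or $k$, so $S_j\subset V_j$. Pointwise, $|z|\le1/2$ and $|t_ih_i|\le1$. By the choice of $x^\dagger$, it follows that $x^\dagger+q\in C$. Since $q$ vanishes on the support of $h_j$, we also have
$$P_C(x^\dagger+q-th_j)=x^\dagger+q\qquad(q\in S_j,\ t\ge0).\tag{23}$$

**Step 4: the operator.** Let $g_j=2^{-j}d_j+h_j\in V_j$ and $\sigma_j=\exp(-j^3)$. Define
$$A:H\to H^{-s'}\oplus\ell^2,\qquad Ax=\big(x,\ (\sigma_j\langle g_j,x\rangle)_{j\ge1}\big).$$
Since $s<r$, estimate (22) gives $\sum_j\sigma_j^2\|g_j\|_s^2<\infty$, and (21) follows. Furthermore,
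$$A^*Ax=Bx+\sum_i\sigma_i^2\langle g_i,x\rangle g_i,\qquad\|Bx\|\le\|x\|_{-2s'},$$
where $B$ is the Fourier multiplier $\omega_{s'}^{-2}$ followed by restriction to $D$.

The definition of $\Lambda_i$ gives $\langle g_i,\Lambda_mz\rangle=0$ for $m\ge i$. For $q=p_j+td_j\in S_j$, we therefore have
$$\langle g_i,q\rangle=0\quad(i<j),\qquad\langle g_j,q\rangle=2^{-j}t.\tag{24}$$

**Step 5: an orbit follows the path.** The errors $e_n=x_n-x^\dagger$ satisfy $e_{n+1}=F_n(e_n)$, where
$$F_n(e)=P_C(x^\dagger+e-\lambda_nA^*Ae)-x^\dagger$$
is nonexpansive. For large $j$ and $q=p_j+td_j\in S_j$, the point
$$q'=p_j+(1-\lambda_n4^{-j}\sigma_j^2)\,td_j$$
also lies in $S_j$. By (23) and (24), retaining only the $j$th summand of $A^*A$ in $F_n(q)$ gives exactly $q'$. The earlier summands vanish. Estimating the later summands directly and $Bq$ by (22), we obtain
$$\|F_n(q)-q'\|\le\varepsilon_j:=c\Big(\exp\big(-(2s'/r+o(1))j^3\big)+\sigma_{j+1}^2\Big).$$

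Starting at $p_{j-1}$, perform $n_j=\lceil8^j\sigma_j^{-2}\rceil$ steps $q\mapsto q'$. The resulting point is within $\exp(-2^j\inf_n\lambda_n)$ of $p_j$. Replace it by $p_j$, and continue on $S_{j+1}$. Beginning at $p_{J-1}$, this defines a sequence $q_n\in\bigcup_{j\ge J}S_j$ with
$$\sum_n\|F_n(q_n)-q_{n+1}\|\le\sum_{j\ge J}\Big(n_j\varepsilon_j+\exp\big(-2^j\inf_n\lambda_n\big)\Big).$$
The last series converges, because $s'>r$ and $\sigma_{j+1}^2/\sigma_j^2\le\exp(-6j^2)$. Choose $J$ so that its sum is less than $\eta$, and take $x_0=x^\dagger+p_{J-1}$. Nonexpansiveness gives $\|e_n-q_n\|\le\eta$, and hence
$$\|x_n-x^\dagger\|\ge\eta\qquad\text{for all }n.$$

Inequality (18) holds for every bounded operator, and $A$ is injective by (21). Hence $x_n\rightharpoonup x^\dagger$. Since $|x_n|\le1$, a subsequence converging in measure would converge in $L^2$, necessarily to $x^\dagger$. This is impossible. ∎

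We have not decided whether Theorem 7(a) holds with $p=2$ for all orders and all one-sided bounds. The convergence theorems also do not cover Gaussian deblurring or limited-angle tomography, whose operators fall outside Definition 1.
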